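# Truth Discovery with Stable Weights: Fully Polynomial Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Truth discovery estimates a vector in $\mathbb R^d$ from $n$ conflicting reports of unknown reliability. The published approximation schemes for its two geometric models take time exponential in a power of $1/\epsilon$. We study all objectives whose source weights are *$c$-stable*: if no squared distance changes by more than a factor $\lambda$, then no weight changes by more than a factor $\lambda^c$. Both models have this property. For fixed $c$, we compute a $(1+\epsilon)$-approximation deterministically with $\tilde O(n\,\epsilon^{-\lfloor 2c\rfloor/2})$ evaluations of the objective and its weights, whatever the dimension and the spread ratio. If $c>1$ and $2c$ is not an integer, this is optimal for black-box algorithms, up to logarithmic factors. For the probabilistic model we obtain a randomized $O(nd\,\epsilon^{-2}\log(1/\epsilon))$-time scheme. We also prove that this model is NP-hard, and that under the Exponential Time Hypothesis some power of $1/\epsilon$ is unavoidable in any scheme that is polynomial in the input length.

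**Keywords** Geometric optimization · Truth discovery · High dimensions · Lower bounds

## 1 Introduction

When many sources describe the same object, their reports disagree, and it is rarely known beforehand which sources deserve trust. Truth discovery estimates the answer and the reliability of the sources together [11]. In its geometric form, the reports are a multiset $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$, and a candidate truth $x$ is judged by the squared distances $s_i=\|x-p_i\|^2$.

Two models have been studied with quality guarantees. The *entropy model* [6,7] minimizes $\sum_i w_is_i$ subject to $\sum_i e^{-w_i}=1$. Eliminating the weights leaves $\sum_i s_i\ln(\sum_l s_l/s_i)$. The *probabilistic model* of Li, Xu and Ye [9] regards $p_i$ as a spherical Gaussian sample centered at $x$, with an unknown variance that is bounded below. After scaling, maximizing the likelihood amounts to minimizing

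$$\sum_{i=1}^n\phi(s_i),\qquad \phi(s)=\min_{v\ge1}\Big(\ln v+\frac sv\Big)=\begin{cases}s,& s\le 1,\\ 1+\ln s,& s\ge1.\end{cases}\tag{1}$$

Ding, Gao and Xu [6] gave the first $(1+\epsilon)$-approximation for the entropy model, in time depending on the spread ratio of $P$. Huang, Ding and Xu [7] removed this dependence with their *range cover*, obtaining randomized time $O(dn^2(\log n+\log d))$ for fixed $\epsilon$. An approximation scheme for (1) appears in [9]. All these running times are exponential in a power of $1/\epsilon$. We know of no published fully polynomial scheme or hardness result for either model.

Huang, Ding and Xu also proposed range cover as a general tool for high dimensional optimization. This raises two questions: which objectives can it handle, and at what cost? We answer them for the following class.

**Definition 1 (Stable Truth Discovery).** A continuous function $\Psi:[0,\infty)^n\to[0,\infty)$ is *$c$-stable* if it is differentiable on $(0,\infty)^n$, its *weights* $w_i=\partial\Psi/\partial s_i$ are positive there, and for all positive vectors $s,s'$ and all $\lambda\ge1$,
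$$s/\lambda\le s'\le\lambda s\ \text{ entrywise}\quad\Longrightarrow\quad w_i(s')\le\lambda^c\,w_i(s)\ \text{ for all } i.$$
The problem is to minimize $F(x)=\Psi(\|x-p_1\|^2,\dots,\|x-p_n\|^2)$ over $\mathbb R^d$. An *evaluation* at a vector $s$ returns $\Psi(s)$ and, if $s$ is positive, all the weights.

The function $\Psi$ need not be convex, analytic, or a sum over the sources. The entropy model (with $n\ge2$) has $w_i=\ln(1+\sum_{l\ne i}s_l/s_i)$ and is $2$-stable. The probabilistic model has $w_i=\min(1,1/s_i)$ and is $1$-stable. The Student-$t$ location objective $\sum_i\ln(1+s_i)$ is $1$-stable, and $\sum_i\|x-p_i\|^q$ with $0<q<1$ is $(1-q/2)$-stable.

Our results are as follows.

- For fixed $c$, a deterministic algorithm finds a $(1+\epsilon)$-approximation with $\tilde O(n\,\epsilon^{-\lfloor2c\rfloor/2})$ evaluations and $O(nd)$ further time per evaluation (Theorem 1). The total time is $\tilde O(dn^2/\epsilon^2)$ for the entropy model and $\tilde O(dn^2/\epsilon)$ for the probabilistic model.
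- For the probabilistic model, randomization gives time $O(nd\,\epsilon^{-2}\log(1/\epsilon))$ (Theorem 2).
- If $c>1$ and $2c$ is not an integer, every algorithm that accesses $\Psi$ only through evaluations needs $\Omega(n\,\epsilon^{-\lfloor2c\rfloor/2})$ of them (Theorem 3).
- The probabilistic model is NP-hard. Under the Exponential Time Hypothesis (ETH), for some $\gamma>0$ it has no deterministic scheme whose time is $\epsilon^{-\gamma}$ times a polynomial in the input length (Theorem 4).

Theorem 3 concerns the class as a whole, and particular members may be easier. We do not determine the optimal black-box bound when $c\le1$ or $2c$ is an integer, nor the best exponent of $1/\epsilon$ for (1).

The algorithm rests on a trace bound. Within one case of the range cover, the negative curvature of $F$ is dominated by a matrix whose trace is about $2c$ times the positive curvature present in every direction. At most $\lfloor2c\rfloor$ directions therefore need to be searched. The hardness proof shows that one such direction can already hide exponentially many solutions.

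**Related Geometry Problems:** Sampling schemes for center problems, such as [2], search a subspace whose dimension grows with $1/\epsilon$. So does dimension reduction for finding modes of kernel densities [12]. Our search dimension is independent of $\epsilon$. Stability resembles the smoothness condition used for kernel density evaluation in [1]. Cohen et al. [4] exploit the fact that the Hessian of the convex geometric median objective has at most one weak direction. Combining a grid on a few nonconvex directions with convex optimization on the others follows Vavasis [15]. Pardalos and Vavasis [14] showed that linearly constrained quadratic programming with one negative eigenvalue is NP-hard. Our problem has no constraints and requires a different reduction.

Throughout, $0<\epsilon\le1/2$, hidden constants depend only on $c$, and $\tilde O$ hides powers of $\log(n/\epsilon)$. Upper bounds are for a real RAM that can take square roots and logarithms and diagonalize symmetric matrices of constant size. Theorem 4 is in the bit model.

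## 2 Stable Weights and Range Cover

In this section we derive two consequences of stability and give the version of range cover that we need.

### 2.1 Consequences of Stability

**Lemma 1** *If $\Psi$ is $c$-stable, then $\Psi(\lambda s)\le\lambda^{c+1}\Psi(s)$ for $\lambda\ge1$, and $\sum_i w_i(s)s_i\le(c+1)\Psi(s)$ for positive $s$.*

*Proof* Let $s$ be positive and $h(t)=\Psi(ts)$. Stability gives $h'(\lambda t)\le\lambda^ch'(t)$, so
$$h(\lambda)-h(0)=\lambda\int_0^1h'(\lambda t)\,dt\le\lambda^{c+1}(h(1)-h(0)).$$
As $h(0)\ge0$, the first claim follows, and it extends to all $s$ by continuity. Differentiating it at $\lambda=1$ gives the second. □

Stability is a statement about the maximum norm. Since the weights form a gradient, it also yields a Euclidean estimate, with no dependence on $n$.

**Lemma 2** *Let $\bar s$ be positive, $\bar w=w(\bar s)$, and $\bar s/\lambda\le s,s'\le\lambda\bar s$. Then*
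$$\sum_i\frac{\bar s_i}{\bar w_i}\big(w_i(s')-w_i(s)\big)^2\le \big(c\lambda^{c+1}\big)^2\sum_i\frac{\bar w_i}{\bar s_i}(s_i'-s_i)^2 .$$

*Proof* Suppose first that $\Psi$ is smooth, and let $H$ be its Hessian at a point $\sigma$ of the box $[\bar s/\lambda,\lambda\bar s]$. Multiply each $\sigma_l$ by $e^{\pm t}$, according to the sign of $H_{il}$, and let $t\to0$. Stability gives $\sum_l|H_{il}|\sigma_l\le c\,w_i(\sigma)$. Hence $\sum_l|H_{il}|\bar s_l\le A\bar w_i$, where $A=c\lambda^{c+1}$. By Cauchy–Schwarz and the symmetry of $H$, every vector $v$ satisfies
$$\sum_i\frac{\bar s_i}{\bar w_i}(Hv)_i^2\le A\sum_{i,l}\bar s_i|H_{il}|\frac{v_l^2}{\bar s_l}\le A^2\sum_l\frac{\bar w_l}{\bar s_l}v_l^2 .$$
Integrating along the segment from $s$ to $s'$ proves the claim.

In general, apply this to $\mathbb E\,\Psi(\xi_1s_1,\dots,\xi_ns_n)$, where $\xi$ has a smooth density supported near $(1,\dots,1)$. This function is smooth and $c$-stable. Its weights converge to those of $\Psi$ as the support shrinks. □

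### 2.2 A Deterministic Range Cover

The next lemma is the assumption coverage of [7], with a minimum spanning tree replacing the randomized aggregation tree.

**Lemma 3** *For $0<\xi\le1/2$, one can compute a set $\mathcal R$ of $O(n\log(n/\xi))$ pairs $(a,r)\in P\times(0,\infty)$, in time $O(dn^2+|\mathcal R|)$, such that every $x\in\mathbb R^d$ satisfies one of the following.*

- *(DOM) Some $p\in P$ has $\|p-p_i\|\le(1+\xi)\|x-p_i\|$ for all $i$.*
- *(NN) Some $(a,r)\in\mathcal R$ has $\|x-a\|\le3r$ and $\|x-p_i\|\ge r$ for all $i$.*

*Proof* Compute a minimum spanning tree of $P$. For each edge of length $\ell>0$, each endpoint $a$ of it, and each integer $j$ with $\xi/4\le2^j\le2n$, put $(a,2^j\ell)$ in $\mathcal R$.

Let $p$ be a nearest neighbor of $x$ in $P$, at distance $\rho$. If $\rho=0$, then (DOM) holds. Otherwise let $v$ be the component of $p$ formed by the tree edges shorter than $\rho/(2n)$. Its diameter is below $\rho/2$, so $\|p-p_i\|\le\|x-p_i\|$ for all $p_i\in v$. If $v=P$ we are done.

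If not, the shortest tree edge leaving $v$ has an endpoint $a\in v$ and length $\ell=\operatorname{dist}(v,P\setminus v)\ge\rho/(2n)$. If $\ell\le2\rho/\xi$, then $\mathcal R$ contains a pair $(a,r)$ with $\rho/2<r\le\rho$, and (NN) holds. If $\ell>2\rho/\xi$, then each $p_i\notin v$ has $\|x-p_i\|\ge\ell-\rho\ge\rho/\xi$, and (DOM) holds. □

## 3 Solving Truth Discovery with Stable Weights

In this section we solve each case of the range cover and obtain the approximation schemes. Put $\kappa=\lfloor2c\rfloor$.

For use in Section 3.2, we allow an offset $\tau\ge0$ in the distances. Fix $a\in\mathbb R^d$ and $r>0$, and define
$$s_i(x)=\|x-p_i\|^2+\tau^2,\qquad G(x)=\Psi(s(x)),$$
$$\bar s_i=\max(r^2,s_i(a)),\qquad \bar w=w(\bar s),\qquad \bar W=\sum_i\bar w_i .$$

**Definition 2** A point $x^*$ is *captured* by $(a,r)$ if $\|x^*-a\|\le3r$, $s_i(x^*)\ge r^2$ for all $i$, and $\nabla G(x^*)=-2\mu(x^*-a)$ for some $\mu\ge0$.

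The following lemma is proved in Section 3.1.

**Lemma 4** *For $0<\eta\le1/2$, one can compute a point $x$ such that $G(x)\le G(x^*)+\eta\bar Wr^2$ for every $x^*$ captured by $(a,r)$. This takes $O(\eta^{-\kappa/2}\log(1/\eta))$ evaluations and $O(nd)$ further time per evaluation.*

The lemmas lead to the following algorithm, in which $C$ is a sufficiently large constant.

**Algorithm 1**

1. Build the range cover $\mathcal R$ with $\xi=\epsilon/C$.
2. For each $(a,r)\in\mathcal R$, apply Lemma 4 with $\tau=0$ and $\eta=\epsilon/C$.
3. Among the resulting points and the points of $P$, output one that minimizes $F$.

**Theorem 1** *For fixed $c$ and any $c$-stable $\Psi$, Algorithm 1 outputs a $(1+\epsilon)$-approximation. It uses*
$$O\big(n\,\epsilon^{-\lfloor2c\rfloor/2}\log(n/\epsilon)\log(1/\epsilon)\big)$$
*evaluations and $O(nd)$ further time per evaluation.*

*Proof* Projection onto the convex hull of $P$ increases no distance to $P$, so $F$ has a minimizer $x^*$. If (DOM) holds for $x^*$, Lemma 1 gives $F(p)\le(1+\xi)^{2c+2}F(x^*)$.

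If (NN) holds, then $\nabla F(x^*)=0$, so $x^*$ is captured by $(a,r)$. Also $\|a-p_i\|\le\|x^*-p_i\|+3r$, so $\bar s\le16\,s(x^*)$. By Lemma 1,
$$\bar Wr^2\le\sum_i\bar w_i\bar s_i\le(c+1)\Psi(\bar s)\le(c+1)16^{c+1}F(x^*).$$
Thus the error in Lemma 4 is at most $\epsilon F(x^*)$. The cost follows from Lemmas 3 and 4. □

### 3.1 Solving One Case

We now prove Lemma 4. We first cover the captured points by a constant number of small balls, and then show that $G$ is convex in all but $\kappa$ directions on each ball.

Both steps use Liberty's deterministic Frequent Directions algorithm [10]. Given $A\in\mathbb R^{n\times d}$, it finds $B\in\mathbb R^{\ell\times d}$ in $O(nd\ell)$ time with $0\preceq A^TA-B^TB\preceq(2\|A\|_F^2/\ell)I$. Taking $A$ with rows $\sqrt{\pi_i}\,u_i$, and the top $K$ eigenvectors of $B^TB$, gives the following.

**Fact 1** *Let $\pi$ be a probability vector and $\|u_i\|\le1$ for all $i$. For constants $K\ge0$ and $\delta>0$, one can find in $O(nd)$ time a subspace $V$ of dimension at most $K$ such that*
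$$\sum_i\pi_i\langle u_i,z\rangle^2\le\Big(\frac1{K+1}+\delta\Big)\|z\|^2\qquad\text{for all }z\perp V.$$

Let $\delta>0$ be a small constant, to be fixed in Section 3.1.2.

#### 3.1.1 Locating the Captured Points

Let $x^*$ be captured. Write $s^*=s(x^*)$, $w^*=w(s^*)$, $W^*=\sum_iw_i^*$ and $q_i=p_i-a$. The numbers $\sqrt{s_i^*}$ and $\sqrt{\bar s_i}$ are at least $r$ and differ by at most $3r$. As in [7], they are therefore within a factor $4$ of each other. Consequently
$$|s_i^*-\bar s_i|\le15r\sqrt{\bar s_i},\qquad W^*\ge16^{-c}\bar W.$$
Lemma 2 with $\lambda=16$ now gives
$$\sum_i\frac{\bar s_i}{\bar w_i}(w_i^*-\bar w_i)^2=O(\bar Wr^2).\tag{2}$$

Apply Fact 1 to $\pi_i=\bar w_i/\bar W$ and $u_i=q_i/\sqrt{\bar s_i}$, with a large constant $K$ and error $1/K$. Let $U$ be spanned by the resulting subspace and the vector $\sum_i\bar w_iq_i$.

Since $\nabla G(x)=2\sum_iw_i(s(x))(x-p_i)$, capture implies $(W^*+\mu)(x^*-a)=\sum_iw_i^*q_i$. For a unit vector $z\perp U$, Cauchy–Schwarz and (2) give
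$$(W^*+\mu)\,|\langle x^*-a,z\rangle|=\Big|\sum_i(w_i^*-\bar w_i)\langle q_i,z\rangle\Big|\le O\big(r\sqrt{\bar W}\big)\Big(\sum_i\bar w_i\langle u_i,z\rangle^2\Big)^{1/2}=O\Big(\frac{\bar Wr}{\sqrt K}\Big).$$
For $K$ large enough in terms of $c$ and $\delta$, every captured point is thus within $\delta r/2$ of the flat $a+U$.

Cover the ball of radius $3r$ around $a$ in this flat by $O(1)$ grid points, to within $\delta r/2$. Every captured point is within $\delta r$ of a grid point $b$. Such a $b$ has $s_i(b)\ge r^2/4$ for all $i$, so we discard the grid points that violate this condition. If none remains, no point is captured and we output $a$.

#### 3.1.2 Searching the Nonconvex Directions

Fix a remaining grid point $b$, and let $\hat s=s(b)$, $\hat w=w(\hat s)$ and $\hat W=\sum_i\hat w_i$. Apply Fact 1 to $\pi_i=\hat w_i/\hat W$ and $u_i=(b-p_i)/\sqrt{\hat s_i}$, now with $K=\kappa$ and error $\delta$. Call the resulting subspace $V$.

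Let $x$ and $x'=x+h$ lie within $3\delta r$ of $b$. Let $w,w'$ be their weights and $W,W'$ the total weights. With $m=(x+x')/2$, put
$$t_i=s_i(x')-s_i(x)=2\langle m-p_i,h\rangle.$$
The formula for the gradient gives the identity
$$\langle\nabla G(x')-\nabla G(x),h\rangle=(W+W')\|h\|^2+\sum_i(w_i'-w_i)t_i.\tag{3}$$

Both $s(x)$ and $s(x')$ are within a factor $1+O(\delta)$ of $\hat s$, so $W+W'=(2+O(\delta))\hat W$. Moreover $t_i/\sqrt{\hat s_i}=2\langle u_i,h\rangle+O(\delta\|h\|)$. By Cauchy–Schwarz and Lemma 2,
$$\Big|\sum_i(w_i'-w_i)t_i\Big|\le(c+O(\delta))\sum_i\frac{\hat w_i}{\hat s_i}t_i^2\le\hat W\Big(4c\sum_i\pi_i\langle u_i,h\rangle^2+O(\delta)\|h\|^2\Big).$$
Hence (3) is $O(\hat W\|h\|^2)$ for every $h$. For $h\perp V$ it is at least
$$\Big(2-\frac{4c}{\kappa+1}-O(\delta)\Big)\hat W\|h\|^2 .$$
Because $\kappa+1>2c$, we can fix $\delta$ so that the bracket is a positive constant.

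Lay a cubic grid on $V$ with cell diameter $\delta'\sqrt\eta\,r$, for a small constant $\delta'\le\delta$. It has $O(\eta^{-\kappa/2})$ points $y$ of norm at most $2\delta r$. For each of them, minimize
$$z\mapsto G(b+y+z)\qquad\text{over } z\perp V,\ \|z\|\le\delta r.$$
This function is $L$-smooth and $\alpha$-strongly convex with $L,\alpha=\Theta(\hat W)$. After $t\ge1$ steps from $z=0$, projected gradient descent has error at most $\frac L2(1-\alpha/L)^t(\delta r)^2$ [3, Ch. 10]. So $O(\log(1/\eta))$ steps give error at most $\delta'\eta\hat Wr^2$. We output the best point found over all $b$ and $y$.

For correctness, take $b$ within $\delta r$ of a captured point $x^*$. Then $\hat W=O(\bar W)$. Write $x^*=b+y^*+z^*$ with $y^*\in V$ and $z^*\perp V$. Some corner $y$ of the cell containing $y^*$ has $\langle\nabla G(x^*),y-y^*\rangle\le0$. The upper bound on (3) then gives
$$G(b+y+z^*)\le G(x^*)+O(\hat W\|y-y^*\|^2).$$
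The total error is $O(\delta'\eta\bar Wr^2)$, which is at most $\eta\bar Wr^2$ for small $\delta'$. This proves Lemma 4. □

### 3.2 Linear Time for the Probabilistic Model

For objective (1), the $\epsilon n$ reports nearest to the truth contribute little to the cost. As in sampling schemes for center problems [2,9], this lets us use a few random anchors instead of the full range cover.

**Theorem 2** *For objective (1), a $(1+\epsilon)$-approximation can be computed with probability at least $2/3$ in $O(nd\,\epsilon^{-2}\log(1/\epsilon))$ time.*

*Proof* It suffices to obtain ratio $1+O(\epsilon)$ for $\epsilon\le1/10$. Sample $\lceil2/\epsilon\rceil$ anchors independently and uniformly from $P$. Each anchor $a$ is a candidate solution. Put $L=F(a)/n$. If $0<L<1/\epsilon$, do the following for every
$$R=2^j\epsilon\sqrt L\quad(j=0,1,\dots)\qquad\text{with }\phi(R^2)\le2L.$$

Let $\phi_R$ agree with $\phi$ on $[R^2,\infty)$ and with its tangent at $R^2$ on $(-\infty,R^2]$. By concavity, $F_R(x)=\sum_i\phi_R(\|x-p_i\|^2)$ is at least $F(x)$. Set $r=\tau=2R/3$ and $\Psi(s)=\sum_i(\phi_R(s_i-r^2)+r^2)$, so that $G=F_R+nr^2$. The weights are $1/\max(1,R^2,s_i-r^2)$. Thus $\Psi$ is $\frac{13}9$-stable, $\kappa=2$, and $\bar Wr^2\le n\min(1,R^2)$. Obtain a candidate from Lemma 4 with
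$$\eta=\min\Big\{\frac12,\ \frac{\epsilon L}{\min(1,R^2)}\Big\}.$$
Finally, output the candidate that minimizes $F$.

*Running time.* For each anchor there are $O(L+\log(1/\epsilon))=O(1/\epsilon)$ values of $R$. The condition $\phi(R^2)\le2L$ implies $\eta\ge\epsilon/2$ and $\sum_R\min(1,R^2)=O(L)$. Hence $\sum_R1/\eta=O(1/\epsilon)$, and each anchor costs $O(nd\,\epsilon^{-1}\log(1/\epsilon))$.

*Correctness.* Let $x^*$ be optimal, with value $F^*$, and let $\rho$ be its distance to its $\lceil\epsilon n\rceil$-th nearest report. Fewer than $\epsilon n$ reports are closer than $\rho$. Therefore
$$n\phi(\rho^2)\le2F^*,\qquad\sum_i\phi\big(\max(\|x^*-p_i\|^2,\rho^2)\big)\le(1+2\epsilon)F^*.\tag{4}$$
With probability at least $1-e^{-2}$, some anchor has $t=\|a-x^*\|\le\rho$. For this anchor, $\|a-p_i\|\le2\max(\|x^*-p_i\|,\rho)$. Since $\phi(4s)\le4\phi(s)$ and $\phi(4s)\le\phi(s)+\ln4$, we get
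$$nL\le5F^*,\qquad nL\le(1+2\epsilon)F^*+n\ln4 .$$

If $L=0$ or $L\ge1/\epsilon$, these bounds show that $a$ is good enough. The same holds if $t\le\epsilon\sqrt L$. Indeed, $u\mapsto\sqrt{\phi(u^2)}$ is $1$-Lipschitz, so $\sqrt{F(a)}\le\sqrt{F^*}+t\sqrt n\le\sqrt{F^*}+\epsilon\sqrt{F(a)}$.

Otherwise, since $\phi(t^2)\le2L$ by (4), the algorithm tries some $R$ with $R\le t<2R=3r$. By (4) again, $F_R(x^*)\le(1+2\epsilon)F^*$. A minimizer of $F_R$ over the ball of radius $3r$ around $a$ is captured by $(a,r)$, by the first-order optimality condition, and its value is at most $F_R(x^*)$. Lemma 4 therefore returns $x$ with
$$F(x)\le F_R(x)\le(1+2\epsilon)F^*+\epsilon nL\le(1+7\epsilon)F^*.\qquad\square$$

## 4 A Lower Bound on the Number of Evaluations

In this section we show that both the factor $n$ and the exponent in Theorem 1 are necessary when $c>1$ and $2c$ is not an integer. We use the classical device of hiding a small bump in a flat region [13]. The task is to create many flat optimal regions without violating stability.

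**Theorem 3** *Let $c>1$, and let $\kappa$ be an integer with $1\le\kappa<2c$. Let $n$ be a multiple of $2\kappa$ and let $\epsilon$ be sufficiently small. Suppose an algorithm accesses $\Psi$ only by evaluations and finds a $(1+\epsilon)$-approximation with probability at least $2/3$ for every $c$-stable $\Psi$. Then it needs $\Omega(n\,\epsilon^{-\kappa/2})$ evaluations, even for $d=\kappa$.*

*Proof* The input consists of $n/(2\kappa)$ clusters. Cluster $b$ is $\{o_b\pm e_j:1\le j\le\kappa\}$. Let $s^b\in\mathbb R^{2\kappa}$ be its block of the vector $s$. Define a linear map by $y(v)_j=(v_{j,-}-v_{j,+})/4$, so that $y(s^b(x))=x-o_b$ and $y(\mathbf 1)=0$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a small constant $\gamma>0$, let
$$\omega(t)=\min\{1,(9/t)^{1+\gamma}\},\qquad g(t)=\int_t^\infty\omega,\qquad\chi(t)=\zeta\big(2+\gamma\ln(t/\gamma)\big).$$
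Then $t\,\omega(t)\le\gamma g(t)$. The function $\chi$ equals $1$ near $0$, vanishes for $t\ge\gamma$, and satisfies $t\chi',\,t^2\chi''=O(\gamma)$. Put
$$\theta(v)=2\kappa\,\chi(\|v-\mathbf 1\|)\,\|y(v)\|^2,\qquad U_0(s)=\sum_ig(s_i)+\sum_b\theta(s^b).$$

*Flat regions.* Consider the contribution of cluster $b$ to $U_0(s(x))$ at $x=o_b+y$, and let $u=2\kappa g(1)$. If $\|y\|\le2$, all entries of $s^b$ are at most $9$, and the contribution is $u-2\kappa(1-\chi)\|y\|^2$. If $\|y\|\ge2$, all entries are at least $1$ and $\theta=0$. So the contribution never exceeds $u$, and it equals $u$ on a ball $Y$ of constant radius on which $\chi=1$. Place the clusters so far apart that, at every $x$, all clusters except the nearest contribute at most $\epsilon$ in total.

*Bumps.* Let $\rho=C\sqrt\epsilon\le\gamma$, where the constant $C$ ensures $u+\gamma\rho^2>(1+\epsilon)(u+\epsilon)$. Choose $\Omega(\epsilon^{-\kappa/2})$ points $y\in Y$ at mutual distance at least $2\rho$. For each such $y$ and each cluster $b$, define an instance $\Psi=1/U$ by
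$$U(s)=U_0(s)+\gamma\rho^2\,\zeta\Big(\frac{\|s^b-s^b(o_b+y)\|}{\rho}\Big)\,\zeta\Big(\sum_{i\notin b}g(s_i)\Big).$$
At $x=o_b+y$ we have $U\ge u+\gamma\rho^2$. If $s(x)$ is outside the support of the bump, then $U\le u+\epsilon$. Thus every $(1+\epsilon)$-approximation $x$ has $s(x)$ in that support.

The supports are pairwise disjoint. Within a cluster this follows from $\|v\|\ge\sqrt8\,\|y(v)\|$. On the support of a bump of cluster $b$ we have $\sum_{i\in b}g(s_i)\ge g(9)=9/\gamma>2$, which excludes the bumps of all other clusters.

*Stability.* Call $\sum_ls_l|\partial_l\ln f|$ the *elasticity* of a positive function $f$. It suffices to bound the elasticity of each weight $w_i=-\partial_iU/U^2$ by $c$ almost everywhere.

The gradient of $\theta$ is $O(\gamma)$. Its Hessian is $2\kappa\chi\,\nabla^2\|y(v)\|^2+O(\gamma)$, and each row of $\nabla^2\|y(v)\|^2$ has absolute sum $1/4$. Wherever $\theta(s^b)$ or a bump of cluster $b$ is nonzero, we have $s^b=\mathbf 1+O(\gamma)$, so $\omega=1$ on that block. It follows that $-\partial_iU_0=(1+O(\gamma))\,\omega(s_i)$, with elasticity at most $\max(1,\kappa/2)+O(\gamma)$.

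Adding a bump preserves both estimates. Its first and second derivatives within its own block are $O(\gamma)$. Each derivative in an outside coordinate $l$ brings a factor $O(\omega(s_l))$, and $\sum_{l\notin b}s_l\omega(s_l)\le2\gamma$ on its support. In particular, for $i\notin b$ the bump multiplies $\omega(s_i)$ by a factor $1+O(\gamma)$ of elasticity $O(\gamma)$.

Finally, $U$ itself has elasticity $O(\gamma)$, because $t\,\omega(t)\le\gamma g(t)$. The weights are therefore positive, with elasticity at most $\max(1,\kappa/2)+O(\gamma)\le c$.

*Counting.* There are $N=\Omega(n\,\epsilon^{-\kappa/2})$ instances. Run an algorithm with at most $q$ evaluations on $1/U_0$. Its queries and its output meet at most $q+1$ supports. On every other instance it behaves identically and fails. Its success probability on a uniformly random instance is thus at most $(q+1)/N$. □

## 5 Hardness of Probabilistic Truth Discovery

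Theorem 3 says nothing about any one explicit objective. In this section we prove a computational lower bound for (1).

**Theorem 4** *For objective (1), with rational points and $d$ part of the input, it is NP-hard to decide whether the optimum is at most a given rational number. Unless P = NP, no deterministic algorithm finds a $(1+\epsilon)$-approximation in time polynomial in the input length and $\log(1/\epsilon)$. Under ETH, there is $\gamma>0$ such that none does so in time $\epsilon^{-\gamma}$ times a polynomial in the input length.*

We reduce from Subset Sum with $m$ positive integers of $O(m)$ bits. By the standard reduction from 3-SAT [5] and the sparsification lemma [8], this problem is NP-hard and requires time $2^{\Omega(m)}$ under ETH. We first encode it by a piecewise quadratic function, and then realize that function at a very small scale by a point set. We write $t_+=\max(t,0)$.

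### 5.1 Encoding Subset Sum

Let the integers have total $\Sigma$, and let the target be $T_0\le\Sigma$. Split them into $N-1=O(m/\log m)$ groups of at most $\log_2m$ items. List the at most $m$ subset sums of group $t$ as $\sigma_{t,1},\sigma_{t,2},\dots$, and set
$$A_t=\Big\{2j+\frac{\sigma_{t,j}}{2\Sigma}\Big\}_j\ \ (t<N),\qquad B=2mN,\qquad A_N=\{0,1,\dots,B\},\qquad T=B+\frac{T_0}{2\Sigma}.$$
Each $A_t$ lies in $[0,B]$, and its elements are at least $1$ apart. In a yes-instance, some choice of $a_t\in A_t$ has sum $T$. In a no-instance, every choice misses $T$ by at least $1/(2\Sigma)$.

Let $M\ge2$ be an integer, polynomial in $m$, to be fixed later. For $z=(z_0,\dots,z_N)$, put
$$\ell_t=\big(4M(B+1)\big)^{-t},\qquad u_t=\frac{z_{t-1}}M-z_t .$$
We want to force $u_t\in\ell_tA_t$ for $1\le t\le N$. Let $(\mu,\Delta)$ range over the midpoints and differences of consecutive elements of $A_t$. Telescoping gives
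$$\operatorname{dist}(u,\ell_tA_t)^2=(u-\ell_t\min A_t)^2-2\ell_t\sum_{(\mu,\Delta)}\Delta\,(u-\ell_t\mu)_+ .\tag{5}$$

The corners in (5) cannot be realized by (1). We remove them by letting the larger variable $z_{t-1}$ decide which terms are active. Let $h_t=M\ell_t/4$ and
$$H_t(Y)=\frac{(Y+h_t)_+^2-(Y-h_t)_+^2}{4h_t}.$$
This function is $0$ for $Y\le-h_t$, equals $Y$ for $Y\ge h_t$, and has slope in $[0,1]$. Hence $H_t(Y+e)-H_t(Y)\le e_+$, with equality when $|Y|\ge h_t$ and $Y,e$ have the same sign. With $Y_\mu=z_{t-1}-M\ell_t\mu$, define
$$Q_t(z)=(u_t-\ell_t\min A_t)^2-2\ell_t\sum_{(\mu,\Delta)}\Delta\,\big[H_t(Y_\mu+u_t-\ell_t\mu)-H_t(Y_\mu)\big],$$
$$Q(z)=M\sum_{t=1}^NQ_t(z)+\ell_N^2\Big(\sum_{t=1}^N\frac{u_t}{\ell_t}-T\Big)^2+(z_0-1)_+^2+(-z_0)_+^2 .$$

**Lemma 5** *We always have $Q(z)\ge\|z\|^2/8-2$. In a yes-instance, $Q(z)=0$ for some $z$ with $\|z\|\le1$. In a no-instance, $Q(z)\ge\beta(1+\|z\|^2)$ for all $z$, where $\beta=\ell_N^2/(160\,\Sigma^2(N+1))=2^{-O(m)}$.*

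*Proof* By (5), $Q_t\ge\operatorname{dist}(u_t,\ell_tA_t)^2\ge u_t^2/2-\ell_t^2B^2$. The last two terms of $Q$ sum to at least $z_0^2/2-1$. Thus $Q\ge\frac12(z_0^2+\sum_tu_t^2)-2$. The vector $(z_0,-u_1,\dots,-u_N)$ is within $\|z\|/M$ of $z$, which proves the first claim.

Given a solution $(a_t)$, set $z_N=0$ and $z_{t-1}=M(\ell_ta_t+z_t)$. Then $u_t=\ell_ta_t$, and downward induction gives $0\le z_t\le\ell_t/4$. Since $|a_t-\mu|\ge1/2$, the number $Y_\mu=M(\ell_t(a_t-\mu)+z_t)$ has the sign of $u_t-\ell_t\mu$ and absolute value at least $h_t$. So every $Q_t$ vanishes, and so does $Q$.

In a no-instance, rounding each $u_t/\ell_t$ to $A_t$ shows that
$$\ell_N\Big|\sum_t\frac{u_t}{\ell_t}-T\Big|+\sum_t\operatorname{dist}(u_t,\ell_tA_t)\ge\frac{\ell_N}{2\Sigma}.$$
Cauchy–Schwarz gives $Q\ge40\beta$. This suffices for $\|z\|^2\le39$, and the first claim covers larger $z$. □

**Lemma 6** *There are positive integers $D\le J=m^{O(1)}$, independent of $M$, such that*
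$$Q(z)=M\sum_{t\ge1}z_t^2+D\|z\|^2+\langle b,z\rangle+b_0-4\sum_{j=1}^J(\langle v_j,z\rangle-\theta_j)_+^2,\tag{6}$$
*where $\|v_j\|\le1/2$, $|\theta_j|\le1$ and $\|b\|\le J$. The coefficients can be computed to polynomially many bits in polynomial time.*

*Proof* We have $Mu_t^2=Mz_t^2-2z_{t-1}z_t+z_{t-1}^2/M$, $M\ell_tB\le1$, and $2M\ell_t\Delta/(4h_t)=2\Delta$. So $Q-M\sum_{t\ge1}z_t^2$ is a quadratic polynomial plus a combination of $O(NB)$ terms $e_+^2$ with $e$ affine. All coefficients, including those inside each $e$, are bounded by a polynomial in $m$ that does not involve $M$.

Rewrite the terms with positive coefficient using $e_+^2=e^2-(-e)_+^2$. Choose $D$ above a bound, independent of $M$, on the norm of the resulting quadratic form. By Cholesky factorization, this form is $D\|z\|^2$ minus $N+1$ squares of linear forms. Split each square as $e^2=e_+^2+(-e)_+^2$. Finally use $e_+^2=k^2(e/k)_+^2$ to make the coefficients small, and pad the sum with zero terms. □

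### 5.2 Realizing the Encoding by Points

We work in $\mathbb R^{N+1}\times\mathbb R^{500}$ and write $x=(z,y)$. Let $e_0$ be the unit vector of the coordinate $z_0$, and let $f_1,\dots,f_{500}$ be those of $y$. Put
$$\rho^2=\|x\|^2-z_0^2,\qquad\nu(x)=z_0^4+\rho^2 .$$
The point set consists of copies of a *frame*, which confines the optimum, and one *gadget*, which produces (6).

**The frame** consists of the $2000$ points $\pm e_0\pm f_j$. Let $F_0$ be its cost. For $\|x\|\le1/4$, expanding the logarithms gives
$$F_0(x)-F_0(0)=1000\rho^2-2\|y\|^2+O(\|x\|^3).\tag{7}$$
There is no quadratic term in $z_0$. Nevertheless the origin is the global minimizer.

**Lemma 7** *For all $x$, $F_0(x)-F_0(0)\ge\min(1,\nu(x))$.*

*Proof* Let $S_\pm=1+(z_0\pm1)^2+\rho^2\ge1$. The squared distances from $x$ to the frame are $S_+\pm2y_j$ and $S_-\pm2y_j$. Since $\phi'$ is $1$-Lipschitz, $\phi(S+t)+\phi(S-t)\ge2\phi(S)-t^2$. Also $S_+S_-\ge4+z_0^4+4\rho^2\ge4+\nu$. Therefore
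$$F_0(x)-F_0(0)\ge1000\ln(1+\nu/4)-8\nu .$$
If $\|x\|\le4$, then $\nu\le272$, so $\ln(1+\nu/4)\ge\nu/100$ and the claim follows. If $\|x\|\ge4$, every squared distance exceeds $4$, compared with $2$ at the origin. The difference is then at least $2000\ln2$. □

**The gadget** depends on a small scale $\eta>0$ and consists of the following $O(J)$ points.

1. For each $j\le J$, the two points $-v_j\pm\omega_jf_1$, where $\omega_j=(1-2\eta\theta_j-\|v_j\|^2)^{1/2}$.
2. $4J$ copies of $(4\sum_jv_j-\eta b)/(8J)$, a point of norm at most $1/2$.
3. $12J-2D$ copies of each of $2e_0$ and $-2e_0$.

Let $F_1$ be its cost, and put $t_j=\langle v_j,z\rangle-\eta\theta_j$. We expand $F_1$ for $\|x\|\le1/4$, omitting constants and an error $O((\|x\|+\eta)^3)$ per point.

The $j$-th pair in item 1 has squared distances $1+2(t_j\pm\omega_jy_1)+\|x\|^2$. Since $\phi(1+e)=1+e-\frac12e_+^2+O(|e|^3)$, it contributes
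$$2\|x\|^2+4\langle v_j,z\rangle-2\sum_\pm(t_j\pm\omega_jy_1)_+^2 .$$
Item 2 contributes $4J\|x\|^2-\langle4\sum_jv_j-\eta b,z\rangle$. Each pair in item 3 contributes $(\rho^2-z_0^2)/2$. Adding up,
$$F_1(x)=\text{const}+Dz_0^2+(12J-D)\rho^2+\eta\langle b,z\rangle-2\sum_{j,\pm}(t_j\pm\omega_jy_1)_+^2+O\big(J(\|x\|+\eta)^3\big).\tag{8}$$

**Lemma 8** *For an absolute constant $C$ and all $x$, $F_1(x)-F_1(0)\ge-CJ^2\min(1,\nu(x))-CJ\eta$.*

*Proof* If $\|x\|\ge1/4$, then $\nu(x)=\Omega(1)$, and it suffices that $F_1\ge0$ and $F_1(0)=O(J)$.

Let $\|x\|\le1/4$. Apply the first claim of Lemma 5 to (6) along the axis of $e_0$, and let the scale tend to infinity. This gives
$$Dz_0^2-4\sum_j\big(\langle v_j,e_0\rangle z_0\big)_+^2\ge z_0^2/8 .$$
Moreover $t_j\pm\omega_jy_1=\langle v_j,e_0\rangle z_0+O(\rho+\eta)$. So (8) implies
$$F_1(x)-F_1(0)\ge z_0^2/8-O(J)\big(|z_0|\rho+\rho^2+|z_0|^3+\eta\big).$$
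By the inequality of arithmetic and geometric means, $O(J)(|z_0|\rho+|z_0|^3)\le z_0^2/8+O(J^2)\nu(x)$. The claim follows. □

### 5.3 Completing the Reduction

*Proof of Theorem 4* Take $M_0=\lceil CJ^2\rceil+1$ copies of the frame together with the gadget, and fix
$$M=1000M_0+12J-2D .$$
This is not circular, because $J$ and $D$ do not depend on $M$. The instance has $n=m^{O(1)}$ points and cost $F=M_0F_0+F_1$.

By Lemmas 7 and 8, $F(x)-F(0)\ge\min(1,\nu(x))-CJ\eta$. For small $\eta$, every minimizer of $F$ therefore has norm $O((J\eta)^{1/4})$.

Put $\Lambda=F(0)-\eta^2Q(0)$. For $\|x\|\le1/4$, equations (6), (7) and (8) give
$$F(x)=\Lambda+\eta^2Q(z/\eta)+E(x)+O\big(n(\|x\|+\eta)^3\big),\tag{9}$$
where
$$E(x)=(M+D-2M_0)\|y\|^2-2\sum_j\Big[\sum_\pm(t_j\pm\omega_jy_1)_+^2-2(t_j)_+^2\Big].$$
Each bracket is at most $2\omega_j^2y_1^2\le4\|y\|^2$. Hence $E(x)\ge\|y\|^2$, and $E(x)=0$ when $y=0$.

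Choose $\eta=2^{-O(m)}$ so that $n(J\eta)^{1/4}$ is at most a sufficiently small constant times $\beta$. In a yes-instance, Lemma 5 and (9) give
$$\min F\le\Lambda+O(n\eta^3)\le\Lambda+\beta\eta^2/4 .$$
In a no-instance they give, at a minimizer $x$,
$$F(x)\ge\Lambda+\beta(\eta^2+\|x\|^2)-O\big(n(\|x\|+\eta)^3\big)\ge\Lambda+\beta\eta^2/2 .$$

The function $u\mapsto\phi(u^2)$ is $2$-Lipschitz. We may thus round all coordinates, and the threshold $\Lambda+3\beta\eta^2/8$, to $O(m)$ bits while keeping a margin of $\beta\eta^2/16$ on both sides of the threshold. This proves NP-hardness.

The optimum is $O(n)$. So for some $\epsilon=2^{-O(m)}$, evaluating any $(1+\epsilon)$-approximate solution to $O(m)$ bits decides the Subset Sum instance. Time polynomial in the input length and $\log(1/\epsilon)$ would therefore imply P = NP. Time $\epsilon^{-\gamma}$ times a polynomial would solve Subset Sum in time $2^{O(\gamma m)}m^{O(1)}$, which contradicts ETH for small enough $\gamma$. □
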